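# A SHORT PROOF OF THE STABILITY AND PERFORMANCE THEOREMS FOR COMPETING DIFFUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the stability and mean-square deviation (MSD) theorems of Shashkov, Pavan, Cai, and Sayed [1] for the competing diffusion (CD) algorithm. The noiseless error recursion of the two networks contracts in one explicit Euclidean norm. The fourth moment, the mean, and the covariance of the error are then each controlled by one scalar inequality. No Jordan decomposition or auxiliary long-term model is needed. The proof also gives finite-time bounds and an explicit order for the MSD remainder. Quadratic examples show that two formulas in [1] must be corrected, and that the implicit conventions we spell out are necessary.

***Index Terms***— Competing diffusion, Nash equilibrium, contraction, moment stability, mean-square deviation

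## 1. INTRODUCTION

In a two-network game, agents cooperate with their teammates while learning about the opposing team through a few links. The CD algorithm of Vlaski and Sayed [2] addresses such games with stochastic gradients and constant step sizes. The work [1] states two theorems about it. For step sizes of order $\mu$, the first bounds the mean and the second and fourth moments of the error by $O(\mu)$, $O(\mu)$, and $O(\mu^2)$. The second determines the MSD up to $o(\mu)$.

The proofs are outlined in [1] as extensions of the analysis in [3, Chs. 9–11]. That route puts the combination matrix in Jordan form and solves coupled inequalities for the second moments, and again for the fourth moments. It then verifies the stability of the limiting transition matrix, compares the algorithm with a long-term model, and computes the MSD of that model.

Several works treat related problems. The work [4] proves mean-square stability for two variants of CD, assuming bounded noise variance and bounded gradient disagreement. The work [5] extends the moment statements to several teams, and [6] computes the bias for a quadratic zero-sum game.

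The closest works in method are [7, 8, 9]. Contraction arguments for cooperative diffusion appear in [7, 8]. The latter also expands the bias and variance, for symmetric weights and strongly convex local risks, and our shift $\mu h$ below corresponds to the leading disagreement term of its fixed point. For deterministic games, [9] proves contraction in a norm weighted by the Perron vector. That norm degenerates for CD, where inferred strategies have zero Perron weight. We use instead the classical Lyapunov series, which was recently applied to gradient tracking in [10]. Our fourth-moment step is an elementary case of the 2-smoothness of $L^p$ (see [11]). Controlling a linearization by fourth moments is also standard [3, 12].

Our contribution is to combine these tools so that CD can be analyzed like a single stochastic gradient recursion. One lemma replaces the Jordan form, the coupled inequalities, and the separate stability argument. The second moment needs no proof of its own, and the covariance is computed directly on the true iterates.

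## 2. PROBLEM STATEMENT AND CD ALGORITHM

Teams $\mathcal N^{(1)}$ and $\mathcal N^{(2)}$ have $K_1$ and $K_2$ agents, with $K=K_1+K_2$. They control $x\in\mathbb R^{M_1}$ and $y\in\mathbb R^{M_2}$, respectively. Team $t$ minimizes, over its own variable,

$$J^{(t)}(x,y)=\sum_{k\in\mathcal N^{(t)}}p_k^{(t)}J_k^{(t)}(x,y),\tag{1}$$

where the weights are positive and sum to one. Write $z=\mathrm{col}\{x,y\}$ and $F=\mathrm{col}\{\nabla_xJ^{(1)},\nabla_yJ^{(2)}\}$. Let $g_k=\nabla_xJ_k^{(1)}$ in Team 1 and $g_k=\nabla_yJ_k^{(2)}$ in Team 2.

### 2.1. The CD Algorithm

Each agent holds its own strategy and an estimate, marked by a prime, of the opposing one. Thus $\boldsymbol z_{k,i}=\mathrm{col}\{\boldsymbol x_{k,i},\boldsymbol y'_{k,i}\}$ in Team 1 and $\boldsymbol z_{k,i}=\mathrm{col}\{\boldsymbol x'_{k,i},\boldsymbol y_{k,i}\}$ in Team 2. The values at $i=0$ are arbitrary, with finite fourth moments. With gradient noises $\boldsymbol s_{\ell,i}$, the updates are

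$$\boldsymbol x_{k,i}=\sum_{\ell\in\mathcal N^{(1)}}a^{(1)}_{\ell k}\big[\boldsymbol x_{\ell,i-1}-\mu^{(1)}(g_\ell(\boldsymbol z_{\ell,i-1})+\boldsymbol s_{\ell,i})\big],\tag{2a}$$

$$\boldsymbol y_{k,i}=\sum_{\ell\in\mathcal N^{(2)}}a^{(2)}_{\ell k}\big[\boldsymbol y_{\ell,i-1}-\mu^{(2)}(g_\ell(\boldsymbol z_{\ell,i-1})+\boldsymbol s_{\ell,i})\big],\tag{2b}$$

$$\boldsymbol x'_{k,i}=\sum_{\ell\in\mathcal N^{(1)}}a^{(12)}_{\ell k}\boldsymbol x_{\ell,i-1}+\sum_{\ell\in\mathcal N^{(2)}}a^{(22)}_{\ell k}\boldsymbol x'_{\ell,i-1},\tag{3a}$$

$$\boldsymbol y'_{k,i}=\sum_{\ell\in\mathcal N^{(2)}}a^{(21)}_{\ell k}\boldsymbol y_{\ell,i-1}+\sum_{\ell\in\mathcal N^{(1)}}a^{(11)}_{\ell k}\boldsymbol y'_{\ell,i-1}.\tag{3b}$$

We set $\mu=\mu_{\max}=\max\{\mu^{(1)},\mu^{(2)}\}$ and $r=\mu^{(2)}/\mu^{(1)}$.

## 3. THEORETICAL ANALYSIS

The assumptions are those of [1]. A dagger (†) marks a point that is implicit or misprinted there. Section 4 shows, for each such point, that a conclusion of [1] fails without it. The opponent of team $t$ is denoted by $t'$, and $\epsilon>0$ is fixed.

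**Assumption 1 (Combination matrices).** The matrices $A^{(t)}$ and $\mathrm{col}\{A^{(t't)},A^{(tt)}\}$ are nonnegative, with columns summing to one. Both $A^{(t)}$ and $A^{(tt)}$ are primitive, and $A^{(t't)}\ne0$. The weights in (1) are the Perron vectors†: $A^{(t)}p^{(t)}=p^{(t)}$. □

**Assumption 2 (Step sizes).** With $\nabla^2_1=\nabla_x^2$ and $\nabla_2^2=\nabla_y^2$, define†

$$\nu^{(t)}=\inf_{\{z_k\}}\lambda_{\min}\Big(\sum_{k\in\mathcal N^{(t)}}p_k^{(t)}\nabla_t^2J_k^{(t)}(z_k)\Big),\qquad \delta^{(t't)}=\sup_{\{z_k\}}\Big\|\sum_{k\in\mathcal N^{(t)}}p_k^{(t)}\nabla^2_{xy}J_k^{(t)}(z_k)\Big\|.\tag{4}$$

We assume $\nu^{(1)},\nu^{(2)}\ge\epsilon$ and

$$4r\nu^{(1)}\nu^{(2)}-(\delta^{(21)}+r\delta^{(12)})^2\ge\epsilon.\qquad\square\tag{5}$$

As $\mu\to0$, we keep $r$ bounded†. Condition (5) forces this unless $\delta^{(12)}=0$. In that case the bound is needed for the convergence rate claimed in [1]. It is not needed for the stability theorem, as the Appendix shows.

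**Assumption 3 (Local risks).** Each $J_k^{(t)}$ is twice continuously differentiable, and each $g_k$ is Lipschitz. At the Nash equilibrium $z^\star$, the Jacobians satisfy $\|\nabla g_k(z)-\nabla g_k(z^\star)\|\le\kappa_{\rm d}\|z-z^\star\|$ for $\|z-z^\star\|\le\epsilon$. □

To see that $z^\star$ is well defined, let $D=\mu^{-1}\mathrm{blkdiag}\{\mu^{(1)}I_{M_1},\mu^{(2)}I_{M_2}\}$. At every point, the Jacobian of $F$ satisfies, for all $z=\mathrm{col}\{x,y\}$,

$$z^{\mathsf T}D(\nabla F)z\ge\frac{\nu^{(1)}\|x\|^2-(\delta^{(21)}+r\delta^{(12)})\|x\|\|y\|+r\nu^{(2)}\|y\|^2}{\max\{1,r\}}\ge\nu\|z\|^2.\tag{6}$$

Here $\nu>0$ is a constant, because the form in the numerator has determinant at least $\epsilon/4$ and bounded positive trace. Hence $z\mapsto z-\theta DF(z)$ is a contraction for small $\theta>0$, and $F$ has a unique zero $z^\star$. Since each $J^{(t)}$ is convex in its own variable, this is the unique Nash equilibrium.

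**Assumption 4 (Gradient noise).** Let $\boldsymbol{\mathcal F}_i$ be generated by the iterates up to time $i$. Then

$$\mathbb E(\boldsymbol s_{k,i}\mid\boldsymbol{\mathcal F}_{i-1})=0,\qquad\mathbb E(\|\boldsymbol s_{k,i}\|^4\mid\boldsymbol{\mathcal F}_{i-1})\le\bar\beta^4\|\boldsymbol z_{k,i-1}\|^4+\bar\sigma^4.\qquad\square\tag{7}$$

The last assumption is used only for the MSD.

**Assumption 5 (Noise covariance).** Given $\boldsymbol{\mathcal F}_{i-1}$, the noises of distinct agents are uncorrelated, also across teams†, and $\boldsymbol s_{k,i}$ has covariance $\boldsymbol R_{k,i}(\boldsymbol z_{k,i-1})$. On the ball $\|z-z^\star\|\le\epsilon$, the functions $\boldsymbol R_{k,i}$ converge almost surely and uniformly† to a deterministic $R_k$ with

$$\|R_k(z)-R_k(z^\star)\|\le L\|z-z^\star\|^\gamma\quad\text{for some }\gamma\in(0,4].\qquad\square\tag{8}$$

Let $\boldsymbol\eta_i=\min\{1,\max_k\sup_z\|\boldsymbol R_{k,i}(z)-R_k(z)\|\}$, with the supremum taken over that ball. Then $\mathbb E\boldsymbol\eta_i\to0$. For samples that are i.i.d. over time, $\boldsymbol\eta_i=0$.

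Below, $C$ denotes a constant that may change from line to line but never depends on $i$ or on the step sizes. We always take $\mu\le1$.

**The error recursion.** Stack the iterates as $\boldsymbol z_i=\mathrm{col}\{\{\boldsymbol x_{k,i}\},\{\boldsymbol x'_{k,i}\},\{\boldsymbol y_{k,i}\},\{\boldsymbol y'_{k,i}\}\}$. Stack the gradients $g_k(\boldsymbol z_{k,i})$ into $g(\boldsymbol z_i)$ and the noises into $\boldsymbol s_i$, with zeros in the primed positions. Define

$$W=\bigoplus_{t=1}^2\begin{bmatrix}A^{(t)}&A^{(tt')}\\0&A^{(t't')}\end{bmatrix}^{\mathsf T}\!\otimes I_{M_t},\qquad\mathcal A=\bigoplus_{t=1}^2\begin{bmatrix}A^{(t)}&0\\0&0\end{bmatrix}\otimes I_{M_t},\tag{9a}$$

$$\mathcal M=\bigoplus_{t=1}^2\mu^{(t)}I_{KM_t},\qquad U=\bigoplus_{t=1}^2\mathbb 1_K\otimes I_{M_t},\qquad V=\bigoplus_{t=1}^2\big[p^{(t)\mathsf T}\ \ 0\big]\otimes I_{M_t}.\tag{9b}$$

By the Perron–Frobenius theorem, $A^{(t)}$ has a simple eigenvalue at one and all others inside the unit circle. The primitive matrix $A^{(t't')}$ has spectral radius below one, since its column sums are at most one and some column sum is smaller. Therefore

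$$WU=U,\quad VW=V,\quad VU=I,\quad\text{and}\quad Z_n:=W^n-UV\to0\ \text{geometrically}.\tag{10}$$

Let $\mathcal D=\mu^{-1}\mathcal A^{\mathsf T}\mathcal M$, which is bounded. Put $b=g(Uz^\star)$, $\mathcal H=\nabla g(Uz^\star)$, and $G(e)=\mathcal D\,(b-g(Uz^\star-e))$. By (2)–(3), the error $\widetilde{\boldsymbol z}_i=Uz^\star-\boldsymbol z_i$ satisfies

$$\widetilde{\boldsymbol z}_i=W\widetilde{\boldsymbol z}_{i-1}-\mu G(\widetilde{\boldsymbol z}_{i-1})+\mu\mathcal Db+\mu\mathcal D\boldsymbol s_i.\tag{11}$$

The map $G$ is Lipschitz and $G(0)=0$. Moreover, for all $z$ and $e$,

$$V\mathcal Db=0,\qquad z^{\mathsf T}VG(Uz)\ge\nu\|z\|^2,\qquad\|G(e)-\mathcal{DH}e\|\le C\|e\|^2.\tag{12}$$

The first two relations follow from $V\mathcal Dg(Uz)=DF(z)$ and (6). The third follows by integrating the Jacobian bound in Assumption 3 when $\|e\|\le\epsilon$. When $\|e\|>\epsilon$, it holds because its left side is at most $C\|e\|$.

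A shift removes the constant term from (11). The vector $h=\sum_{n\ge0}Z_n\mathcal Db$ satisfies $(I-W)h=Z_0\mathcal Db=\mathcal Db$. Thus $\boldsymbol e_i=\widetilde{\boldsymbol z}_i-\mu h$ obeys

$$\boldsymbol e_i=W\boldsymbol e_{i-1}-\mu G(\boldsymbol e_{i-1}+\mu h)+\mu\mathcal D\boldsymbol s_i.\tag{13}$$

**The norm.** Define

$$\langle e,v\rangle_*=(Ve)^{\mathsf T}Vv+\sum_{n\ge0}(Z_ne)^{\mathsf T}Z_nv.\tag{14}$$

This is an inner product because $e=UVe+Z_0e$. It depends only on the combination matrices, so $\|\cdot\|_*$ and $\|\cdot\|$ are equivalent up to constants $C$. Since $Z_nW=Z_{n+1}$ and $Z_nU=0$,

$$\|We\|_*^2=\|e\|_*^2-\|Z_0e\|^2,\qquad\langle Uz,v\rangle_*=z^{\mathsf T}Vv.\tag{15}$$

The first identity says that combining dissipates the disagreement $Z_0e$. The second lets the gradient step dissipate the rest.

**Lemma 1 (Contraction).** *Let Assumptions 1–3 hold, and let $\mathcal B=W-\mathcal A^{\mathsf T}\mathcal{MH}$. There is a constant $c>0$ such that, for sufficiently small $\mu$ and all $e$,*

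$$\|We-\mu G(e)\|_*\le(1-3c\mu)\|e\|_*,\qquad\|\mathcal Be\|_*\le(1-3c\mu)\|e\|_*.\tag{16}$$

*Proof.* Put $z=Ve$ and $d=Z_0e$, so that $e=Uz+d$ and $We=Uz+Wd$. For any $v$, (15) and Young's inequality give

$$\begin{aligned}\|We-\mu v\|_*^2&=\|e\|_*^2-\|d\|^2-2\mu z^{\mathsf T}Vv-2\mu\langle Wd,v\rangle_*+\mu^2\|v\|_*^2\\&\le\|e\|_*^2-\tfrac12\|d\|^2-2\mu z^{\mathsf T}Vv+C\mu^2\|v\|^2.\end{aligned}\tag{17}$$

Take $v=G(e)$. Then $\|v\|\le C\|e\|_*$ and $\|v-G(Uz)\|\le C\|d\|$, so (12) gives $z^{\mathsf T}Vv\ge\frac\nu2\|z\|^2-C\|d\|^2$. For small $\mu$, the right side of (17) is therefore at most

$$(1+C\mu^2)\|e\|_*^2-\mu\nu(\|z\|^2+\|d\|^2).$$

Since $\|e\|_*^2\le C(\|z\|^2+\|d\|^2)$, the first claim follows. For the second, apply the first to $\theta e$, divide by $\theta$, and let $\theta\downarrow0$. □

Fix this $c$, and put $\alpha=1-c\mu$ and $\phi_i=\alpha^i+\mu$. We use the following fact three times. For nonnegative $a_i$ and $\beta$, with $a_0\le C$,

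$$a_i\le(1-2c\mu)a_{i-1}+C\mu(\alpha^{i-1}+\beta)\ \ \forall i\ge1\quad\Longrightarrow\quad a_i\le C'(\alpha^i+\beta)\ \ \forall i\ge0.\tag{18}$$

Indeed, with $C'=\max\{C,C/c\}$, the bound at $i-1$ gives $a_i\le C'\alpha(\alpha^{i-1}+\beta)$.

**Theorem 1 (Stability).** *Under Assumptions 1–4, for sufficiently small $\mu$ and all $i\ge0$,*

$$\mathbb E\|\widetilde{\boldsymbol z}_i\|^2\le(\mathbb E\|\widetilde{\boldsymbol z}_i\|^4)^{1/2}\le C\phi_i,\qquad\|\mathbb E\widetilde{\boldsymbol z}_i\|\le C\phi_i.\tag{19}$$

*In particular,*

$$\limsup_{i\to\infty}\mathbb E\|\widetilde{\boldsymbol z}_i\|^2=O(\mu),\quad\limsup_{i\to\infty}\mathbb E\|\widetilde{\boldsymbol z}_i\|^4=O(\mu^2),\quad\limsup_{i\to\infty}\|\mathbb E\widetilde{\boldsymbol z}_i\|=O(\mu).\tag{20}$$

*Proof.* Write $N(\boldsymbol a)=(\mathbb E\|\boldsymbol a\|_*^4)^{1/4}$. Squaring the expansion of $\|a+n\|_*^2$ gives

$$\|a+n\|_*^4\le\|a\|_*^4+4\|a\|_*^2\langle a,n\rangle_*+10\|a\|_*^2\|n\|_*^2+2\|n\|_*^4.$$

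If $\boldsymbol a,\boldsymbol n$ have finite fourth moments and $\mathbb E(\boldsymbol n\mid\boldsymbol a)=0$, the second term has mean zero. The Cauchy–Schwarz inequality then yields

$$N(\boldsymbol a+\boldsymbol n)^2\le N(\boldsymbol a)^2+5N(\boldsymbol n)^2.\tag{21}$$

Let $u_i=N(\boldsymbol e_i)^2$. Apply (21) to (13), with $\boldsymbol n=\mu\mathcal D\boldsymbol s_i$ and $\boldsymbol a=\boldsymbol e_i-\boldsymbol n$. By (7), $N(\boldsymbol n)^2\le C\mu^2(1+u_{i-1})$. By Lemma 1 and the Lipschitz property of $G$, $N(\boldsymbol a)\le(1-3c\mu)\sqrt{u_{i-1}}+C\mu^2$. Convexity of the square turns this into $N(\boldsymbol a)^2\le(1-3c\mu)u_{i-1}+C\mu^3$. Hence every $u_i$ is finite and, for small $\mu$,

$$u_i\le(1-2c\mu)u_{i-1}+C\mu^2.$$

By (18), $u_i\le C\phi_i$. Since $\widetilde{\boldsymbol z}_i=\boldsymbol e_i+\mu h$, the first part of (19) follows.

Next, rewrite (13) as

$$\boldsymbol e_i=\mathcal B\boldsymbol e_{i-1}+\mu\boldsymbol q_{i-1}+\mu\mathcal D\boldsymbol s_i,\qquad\boldsymbol q_i=\mathcal{DH}\boldsymbol e_i-G(\widetilde{\boldsymbol z}_i).\tag{22}$$

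By (12), $\|\boldsymbol q_i\|\le C(\|\widetilde{\boldsymbol z}_i\|^2+\mu)$, and so $(\mathbb E\|\boldsymbol q_i\|^2)^{1/2}\le C\phi_i$. Taking expectations in (22) gives

$$\|\mathbb E\boldsymbol e_i\|_*\le(1-3c\mu)\|\mathbb E\boldsymbol e_{i-1}\|_*+C\mu\phi_{i-1}.$$

A second use of (18) completes the proof. □

For the MSD, let $\mathcal S$ be block diagonal, with blocks $R_k(z^\star)$ in the unprimed positions and zeros in the primed ones. Let $\mathcal J_k^{(t)}$ be the coordinate projector onto the own strategy of agent $k\in\mathcal N^{(t)}$. Define†

$$\mathcal X=\sum_{n\ge0}\mathcal B^n\,\mathcal A^{\mathsf T}\mathcal{MSMA}\,(\mathcal B^n)^{\mathsf T}.\tag{23}$$

By Lemma 1, the series converges and $\|\mathcal X\|\le C\mu$. The matrix printed in [1, Eq. (23a)] has its factors in a different order. It has the same trace, so the network MSD formula is unchanged.

**Theorem 2 (Performance).** *Let Assumptions 1–5 hold, and put $\omega=\frac12\min\{1,\gamma\}$. For sufficiently small $\mu$,*

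$$\limsup_{i\to\infty}\mathbb E\|\widetilde{\boldsymbol z}_i\|^2=\mathrm{Tr}(\mathcal X)+O(\mu^{1+\omega}),\tag{24a}$$

$$\limsup_{i\to\infty}\mathbb E\|\boldsymbol x_{k,i}-x^\star\|^2=\mathrm{Tr}(\mathcal J_k^{(1)}\mathcal X)+O(\mu^{1+\omega}),\tag{24b}$$

$$\limsup_{i\to\infty}\mathbb E\|\boldsymbol y_{k,i}-y^\star\|^2=\mathrm{Tr}(\mathcal J_k^{(2)}\mathcal X)+O(\mu^{1+\omega}).\tag{24c}$$

*The convergence rate is $\alpha=1-c\mu$, in the sense that for all $i\ge0$,*

$$\|\mathbb E\widetilde{\boldsymbol z}_i\widetilde{\boldsymbol z}_i^{\mathsf T}-\mathcal X\|\le C(\alpha^i+\mu^{1+\omega}+\zeta_i),\qquad\zeta_i=\mu^2\sum_{j=1}^i\alpha^{i-j}\,\mathbb E\boldsymbol\eta_j.\tag{25}$$

The term $\zeta_i$ is the transient of the noise statistics. It tends to zero as $i\to\infty$ and vanishes for i.i.d. samples. For a given sequence $\mathbb E\boldsymbol\eta_j$, it is also $o(\mu)$ uniformly in $i$, since $\zeta_i\le m\mu^2+(\mu/c)\sup_{j>m}\mathbb E\boldsymbol\eta_j$ for every $m$.

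*Proof.* First,

$$\|\mathbb E(\boldsymbol s_i\boldsymbol s_i^{\mathsf T}\mid\boldsymbol{\mathcal F}_{i-1})-\mathcal S\|\le C(\|\widetilde{\boldsymbol z}_{i-1}\|^{2\omega}+\|\widetilde{\boldsymbol z}_{i-1}\|^2+\boldsymbol\eta_i).\tag{26}$$

If $\|\widetilde{\boldsymbol z}_{i-1}\|\le\epsilon$ and $\boldsymbol\eta_i<1$, this follows from Assumption 5. Otherwise it follows from (7), which bounds the left side by $C(1+\|\widetilde{\boldsymbol z}_{i-1}\|^2)$.

Let $\Delta_i=\mathbb E\boldsymbol e_i\boldsymbol e_i^{\mathsf T}-\mathcal X$. Take second moments in (22) and subtract $\mathcal X=\mathcal{BXB}^{\mathsf T}+\mu^2\mathcal{DSD}^{\mathsf T}$. With $\boldsymbol e,\boldsymbol q$ evaluated at time $i-1$,

$$\Delta_i=\mathcal B\Delta_{i-1}\mathcal B^{\mathsf T}+\mu\,\mathbb E\big(\mathcal B\boldsymbol e\boldsymbol q^{\mathsf T}+\boldsymbol q\boldsymbol e^{\mathsf T}\mathcal B^{\mathsf T}+\mu\boldsymbol q\boldsymbol q^{\mathsf T}\big)+\mu^2\mathcal D(\mathbb E\boldsymbol s_i\boldsymbol s_i^{\mathsf T}-\mathcal S)\mathcal D^{\mathsf T}.\tag{27}$$

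By the Cauchy–Schwarz inequality, the middle term has norm at most $C\mu\phi_{i-1}^{3/2}$. By (26), (19), and Jensen's inequality, the last has norm at most $C\mu^2(\phi_{i-1}^\omega+\mathbb E\boldsymbol\eta_i)$. Since $\mu\le\phi_{i-1}\le2$, the two together are at most $C\mu\phi_{i-1}^{1+\omega}+C\mu^2\mathbb E\boldsymbol\eta_i$.

Write $\|e\|_*=\|Te\|$ with $T$ invertible, and set $a_i=\|T\Delta_iT^{\mathsf T}\|$. Lemma 1 says that $\|T\mathcal BT^{-1}\|\le1-3c\mu$. Hence

$$a_i\le(1-2c\mu)a_{i-1}+C\mu(\alpha^{i-1}+\mu^{1+\omega})+C\mu^2\mathbb E\boldsymbol\eta_i.$$

When this is iterated, the last term contributes at most $C\zeta_i$, and (18) bounds the rest. Replacing $\boldsymbol e_i$ by $\widetilde{\boldsymbol z}_i$ changes the second-moment matrix by at most $C(\mu\|\mathbb E\boldsymbol e_i\|+\mu^2)\le C\mu\phi_i$. This proves (25). Taking traces against $I$ and $\mathcal J_k^{(t)}$ gives (24). □

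**Remark.** Assumption 2 entered only through (6). If one assumes instead that $F$ itself is strongly monotone, replace the first term of (14) by $(Ve)^{\mathsf T}D^{-1}Vv$. The same proof then works for any fixed $r$.

## 4. QUADRATIC EXAMPLES

These examples justify the daggers and play no part in the proofs. Unless stated otherwise, $K_1=K_2=M_1=M_2=1$, all weights in (3) are $1/2$, and both step sizes are $\mu$. The risks are $J^{(1)}=x^2/2$ and $J^{(2)}=y^2/2$, and the noises are independent random signs.

*Order of the factors in (23).* Here $\mathbb E\boldsymbol x_i^2\to\mu/(2-\mu)$. The matrix printed in [1] is $(\sum_n\mathcal B^{n\mathsf T}\mathcal B^n)\mathcal A^{\mathsf T}\mathcal{MSMA}$. Its first diagonal entry is

$$\mu^2\sum_{n\ge0}\Big[(1-\mu)^{2n}+\Big(\frac{(1-\mu)^n-2^{-n}}{1-2\mu}\Big)^2\Big]=\mu+O(\mu^2),$$

which is twice the true value to first order.

*Smallest eigenvalue in (4).* In [1, Eqs. (9b)–(9c)], a norm stands in place of $\lambda_{\min}$. Take $x,y\in\mathbb R^2$, no noise, and

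$$J^{(1)}=J^{(2)}=\tfrac12(x_1^2+y_1^2)-2x_1y_1+5(x_2^2+y_2^2).$$

With norms, the left side of (5) is $400-16>0$. Start all first coordinates at one. Their own and inferred values evolve by $(a,a')\mapsto((1-\mu)a+2\mu a',\,(a+a')/2)$. This positive matrix has row sums $1+\mu$ and $1$, so the iterates diverge.

*Perron weights.* Give Team 1 two agents with risks $(x\mp1)^2/2$ and $A^{(1)}=\frac12\mathbb 1\mathbb 1^{\mathsf T}$. Then $\mathbb E\boldsymbol x_{k,i}\to0$, whereas $x^\star=p_1^{(1)}-p_2^{(1)}$.

*Bounded ratio.* The choice $\mu^{(1)}=\mu^2$, $\mu^{(2)}=\mu$ satisfies (5). However, $\mathbb E\boldsymbol x_i=(1-\mu^2)^ix_0$, so the rate is not $1-\Omega(\mu_{\max})$.

*Correlation across teams.* Take $J^{(1)}=J^{(2)}=x^2+xy+y^2$. The modes $(x\pm y)/\sqrt2$ decouple. By its $2\times2$ covariance equation, a mode driven by noise of variance $\sigma_\pm^2$ contributes $\mu\sigma_\pm^2/(2\pm1)+O(\mu^2)$ to the network MSD. The leading term is thus $4\mu/3$ for independent noises and $2\mu/3$ for identical ones, although $\mathcal S$ is the same.

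*Uniformity in Assumption 5.* Start at $x_0=\pi$. Double the noise of Team 1 at time $i+1$ whenever $x$ lies in $E_i=\bigcup_{m\ge2}((1-1/m)^i\pi+\mathbb Q)$. A real number lies in only finitely many $E_i$, since the coefficient of $\pi$ has denominator $m^i\ge2^i$. The variance therefore tends to one pointwise. For $\mu=1/m$, however, $\boldsymbol x_i\in E_i$ at all times, and its MSD is four times the predicted value.

## 5. CONCLUSION

The stability and performance theorems for CD follow from one contraction estimate in the norm (14). The main argument uses the network only through (10) and the game only through (12) and Lipschitz continuity. It therefore applies to any recursion of the form (11) with these properties and the same noise conditions.

## APPENDIX: UNBOUNDED STEP-SIZE RATIO

We show that (20) also holds in the one case where (5) does not bound $r$. Let $\delta^{(12)}=0$ and $\mu^{(1)}\le\mu^{(2)}=\mu$. Here $c$ and $C$ denote positive constants independent of $r$.

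The matrices $W,U,V$ and the inner product (14) split into an $x$-half and a $y$-half. Mark the halves of $e$, $z=Ve$, and $d=Z_0e$ by $(1)$ and $(2)$, and write $\mu G(e)=\mathrm{col}\{\mu^{(1)}v^{(1)},\mu^{(2)}v^{(2)}\}$. Strong convexity in each team's own variable gives

$$z^{(1)\mathsf T}Vv^{(1)}\ge c\|z^{(1)}\|^2-C\|d^{(1)}\|^2-C\|e^{(2)}\|^2,\qquad z^{(2)\mathsf T}Vv^{(2)}\ge c\|z^{(2)}\|^2-C\|d\|^2.$$

The second bound does not involve $z^{(1)}$ because $\nabla_yJ^{(2)}$ is independent of $x$.

Apply (17) to each half with its own step size. Also, (15) gives $\|Wd^{(1)}\|_*^2\le(1-c)\|d^{(1)}\|_*^2$. It follows that $e\mapsto We-\mu G(e)$ sends $(a_1,a_2,a_3)=(\|e^{(1)}\|_*^2,\|e^{(2)}\|_*^2,\|d^{(1)}\|_*^2)$ to a triple satisfying

$$\begin{aligned}a_1^+&\le(1-c\mu^{(1)})a_1+C\mu^{(1)}(a_2+f),\\a_2^+&\le(1-c\mu)a_2+C\mu(a_3+\mu a_1+f),\\a_3^+&\le(1-c)a_3+C(\mu a_1+\mu a_2+f),\end{aligned}\tag{28}$$

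with $f=0$. By scaling, so does $\mathcal B$.

For any sequence of triples obeying (28), put $\kappa=4C/c$ and $m=\max\{a_1/\kappa,a_2,\kappa a_3\}$. For small $\mu$, the three entries defining $m^+$ are at most $(1-c\theta/2)m+C'\theta f$, with $\theta=\mu^{(1)},\mu,1$, respectively. Hence $\limsup m\le(2C'/c)\limsup f$.

Now replace $\|\cdot\|_*^2$ by $N(\cdot)^2$ in the triple, which preserves (28) by Minkowski's inequality. In half $t$ of (13), the shift contributes $O(\mu^{(t)}\mu)$, and the noise has $N^2\le C(\mu^{(t)})^2(1+a_1+a_2)$. By Young's inequality and (21), the triple of $\boldsymbol e_i$ obeys (28) with $f=\mu$. This gives the first two bounds in (20).

Finally, half $t$ of $\mu\boldsymbol q_i$ has norm at most $C\mu^{(t)}(\|\widetilde{\boldsymbol z}_i\|^2+\mu)$. By (22) and Young's inequality, the triple of $\mathbb E\boldsymbol e_i$ obeys (28) with $f=(\mathbb E\|\widetilde{\boldsymbol z}_i\|^2+\mu)^2$. Since $\limsup f=O(\mu^2)$, the third bound follows. □
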